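\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How far the constant in Azuma-Hoeffding bounds for urn models can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dasgupta's Azuma-Hoeffding bound for an eigenvector $\xi$ of a finite irreducible stochastic replacement matrix $R$ has a constant of order $\|\xi\|_\infty^{-2}$ in the exponent. For nonzero eigenvalues with real part below $1/2$, Jordan vectors included, we find the best constant at large times for every such urn, up to a factor depending only on the eigenvalues involved and their multiplicities. It is governed by the solutions of $RV\le 2+\log V$. For an eigenvalue $\lambda\in(-1,1/2)\setminus\{0\}$, the largest possible gain has order $|\lambda|^{-2\log^*(1/\pi_{\min})}$, where $\pi_{\min}$ is the smallest limiting color proportion and $\log^*$ is the iterated logarithm. For bounds valid at all times from the stationary composition, we also find the largest gain when $1/2\le\lambda<1$. For a Gaussian urn with infinitely many colors the bound fails with every constant, and $\log^* n$ enters the true speed of decay.
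\end{abstract}

{\bf 2020 Subject classification:} Primary: 60F10, 60E15, Secondary: 60G42, 60C05.

\section{Introduction}

Take an urn with $d$ colors, whose composition at time $0$ is a probability row vector $\bC_0$ and whose replacement matrix $R$ is stochastic and irreducible. At time $n\ge1$ a color $X_n$ is drawn with law $\bC_{n-1}/n$, and $\bC_n=\bC_{n-1}+R(X_n,\cdot)$. We regard column vectors as real functions of the color, and operations such as $g^2$ or $\log g$ act coordinatewise. Put
\[ S_n(g)=g(X_1)+\cdots+g(X_n),\qquad\mbox{so that}\qquad \bC_ng=\bC_0g+S_n(Rg). \]
By the strong law, $\bC_n/(n+1)$ converges almost surely to the stationary distribution $\pi$ of $R$ (see Janson \cite{janson}). We write $\pi_{\min}$ for its smallest entry.

Dasgupta \cite{dasgupta} applied the Azuma inequality to obtain bounds of the form
\begin{equation}\label{AH}
P\big(|S_n(g)-ES_n(g)|>tn\big)\le 2e^{-c\,t^2f(n)}\qquad\mbox{for all } t>0 .
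\end{equation}
When $g=\xi$ is an eigenvector with real eigenvalue $\lambda$, $0<|\lambda|<1$, one has
\[ f(x)=\frac{x^2}{D(x)},\qquad D(x)=\begin{cases}x,&\lambda<1/2,\\ x\log(ex),&\lambda=1/2,\\ x^{2\lambda},&\lambda>1/2.\end{cases} \]
His proof works for any number of colors and gives $c$ of order $\|\xi\|_\infty^{-2}$. For a Jordan block of size two he loses a factor $(1+\log n)^2$, and he leaves longer blocks and complex eigenvalues aside. Since $\Var S_n(\xi)$ has order $D(n)$, the function $f$ cannot be improved for eigenvectors. What remains is the constant, and we call $c\|\xi\|_\infty^2$ the \emph{gain}. For independent draws from $\pi$, the gain over Hoeffding's inequality can be of order $\log(1/\pi_{\min})$. One might expect as much for urns.

The related results that we know do not settle this. The moment bounds of Janson and Pouyanne \cite{jp} and Desmarais \cite{desmarais} have constants depending on the urn, and the explicit bounds of Neri and Pinto \cite{np} decay polynomially. Kuba and Sulzbach \cite{ks}, and for stochastic approximation Frikha and Menozzi \cite{fm}, prove Gaussian upper bounds. Gu\'erin, Laulin, Raschel and Simon \cite{glrs} find the exact tails of the limit variable of the elephant random walk, a symmetric two color urn. Large deviation principles with speed $n$ are due to Franchini \cite{franchini} for two colors and to Budhiraja, Waterbury and Zoubouloglou \cite{bwz} for any finite number, where the rate is the value of a control problem. For Markov chains, Dedecker and Gou\"ezel \cite{dg} characterize Gaussian concentration of functions with bounded differences by geometric ergodicity. Our criterion is in that spirit, but needs a much stronger drift.

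Call a function $V\ge1$ \emph{admissible} if $RV\le 2+\log V$, and define
\[ \|g\|_R=\inf\{K\ge 0:\ |g|\le KV\mbox{ for some admissible }V\}. \]
Admissible functions form a convex set containing the constant $1$. So $\|g\|_R\le\|g\|_\infty$, and $\|g\|_R$ is found by solving a convex program. We show that for nonzero eigenvalues with real part below $1/2$, the best constant in (\ref{AH}) for large $n$, with $f(n)=n$, has order $\|g\|_R^{-2}$. This holds for every urn, and it covers complex eigenvalues and Jordan blocks of any length.

Let $\tau_0=1$, $\tau_{i+1}=e^{\tau_i}$, and $\log^*x=\min\{k\ge0:\tau_k\ge x\}$. For real $\lambda\in(-1,1/2)\setminus\{0\}$ we deduce that the gain is never more than a constant, depending on $\lambda$, times
\[ |\lambda|^{-2\min\{d,\ \log^*(1/\pi_{\min})\}}, \]
and we construct urns attaining this order. In particular the boundedness of $\xi$ cannot be relaxed to Gaussian tails. For the urn on $\mathbb R$ with $R(x,\cdot)=N(x/2,3/4)$, $\bC_0=N(0,1)$ and $\xi(x)=x$, we find that $-\log P(S_n(\xi)>n)$ has the exact order
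\[ \sqrt n\;2^{\log^*n}, \]
whereas $f(n)$ has order $n/\log n$.

The article is organized as follows. Section 2 identifies the best constant below $1/2$, and section 3 determines how large the gain can be. In section 4 we find the order of the moments of an urn on the discrete cube. This gives the largest gain for every real $0<|\lambda|<1$ when $\bC_0=\pi$, and the speed for the Gaussian urn. Four elementary facts, (A1) to (A4), are collected in the Appendix. Unless we say otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\lambda$.

\section{Eigenvalues with real part below one half}

We use the representation of the urn by a random recursive tree, due to Bandyopadhyay and Thacker \cite{bt} and Mailler and Marckert \cite{mm}. Each vertex $v\ge1$ independently chooses a parent $v^-$ uniformly from $\{0,\ldots,v-1\}$. Given the tree and the earlier colors, $X_v$ has law $R(X_{v^-},\cdot)$ if $v^-\ne0$, and law $\bC_0$ if $v^-=0$. Averaging over the parent gives back the law $\bC_{v-1}/v$.

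The first tool is a form of the differential equations of analytic urn theory (compare Flajolet, Dumas and Puyhaubert \cite{fdp}). Here the set of colors may be countable and $R$ need not be irreducible. For a bounded function $F$ and $z\ge0$ put
\[ B_\mu(z)=\sum_{n\ge0}z^nE_\mu e^{S_n(F)},\qquad w_z(x)=e^{F(x)}B_{R(x,\cdot)}(z), \]
where $E_\mu$ refers to $\bC_0=\mu$. These quantities may be infinite.

\begin{proposition}\label{gf}
We have
\begin{equation}\label{ode}
B_\mu(z)=\exp\int_0^z\mu w_s\,ds,\qquad \log w_z=F+\int_0^zRw_s\,ds .
\end{equation}
If $\bar w_z>0$ satisfies $\log\bar w_z\ge F+\int_0^zR\bar w_s\,ds$ for $0\le z\le z_0$, then $w_z\le\bar w_z$ for these $z$.
\end{proposition}

{\bf Proof:} In the tree on $\{0,\ldots,n\}$, the size of the subtree of vertex $1$ is uniform on $\{1,\ldots,n\}$. Given this size, the subtree and its complement are independent random recursive trees. Hence $B_\mu'=B_\mu\cdot\mu w$ as formal power series. All coefficients are nonnegative, so (\ref{ode}) holds for every $z\ge0$. The Taylor polynomials $w^{(n)}$ of $w$ satisfy $w^{(0)}=e^F$ and $w^{(n)}_z\le\exp(F+\int_0^zRw_s^{(n-1)}ds)$. So $w^{(n)}\le\bar w$ by induction. \hfill$\Box$

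\medskip
The second tool uses the martingale of \cite{dasgupta}, with the Azuma inequality replaced by the supermartingale of Bercu and Touati \cite{bercu}. Write $g_{j,n}=\prod_{l=j+1}^n(I+R/l)\,g$.

\begin{proposition}\label{mart}
Suppose $|g_{j,n}|\le(n/j)^\alpha\bar g$ for $1\le j\le n$, where $|\alpha|\le1$. Put $Q_m=\bC_0\bar g^2+S_m(\bar g^2+R\bar g^2)$. For integers $2\le p\le n$,
\[ \|S_n(g)-ES_n(g)\|_p^2\lesssim p\sum_m(n/m)^{2\alpha}\|Q_m\|_p , \]
with an absolute constant. The sum is over $m\in\{p,2p,4p,\ldots\}$ with $m<2n$.
\end{proposition}

{\bf Proof:} Let $\cF_j=\sigma(X_1,\ldots,X_j)$. For any $u$ we have $E(S_j(u)|\cF_{j-1})=S_{j-1}((I+R/j)u)+\bC_0u/j$. So $E(S_n(g)|\cF_j)$ equals $S_j(g_{j,n})$ plus a constant, and its increments are
\begin{equation}\label{delta}
\Delta_j=g_{j,n}(X_j)-E(g_{j,n}(X_j)|\cF_{j-1}).
\end{equation}
The first $p$ of them add up to $S_p(g_{p,n})-ES_p(g_{p,n})$. Since $S_p(g_{p,n})^2\le p(n/p)^{2\alpha}Q_p$, they are covered by the term $m=p$.

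Let $Y=\sum_{p<j\le n}\Delta_j$ and $\Gamma=\sum_{p<j\le n}(\Delta_j^2+E(\Delta_j^2|\cF_{j-1}))$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $Ee^{\pm\theta Y-\theta^2\Gamma/2}\le1$ for $\theta>0$. By (A1), $\|Y\|_p\le\theta\|\Gamma\|_p/2+2p/\theta$, and optimizing over $\theta$ gives $\|Y\|_p^2\le4p\|\Gamma\|_p$. The $j$th term of $\Gamma$ is at most
\[ 2(n/j)^{2\alpha}\big(\bar g(X_j)^2+\bC_{j-1}\bar g^2/j\big), \]
and $\bC_{j-1}\bar g^2\le Q_m$ for $j\le m$. So the terms with $m/2<j\le m$ contribute at most $16(n/m)^{2\alpha}Q_m$. Now sum over $m$. \hfill$\Box$

\begin{theorem}\label{best}
Let $R$ be a finite irreducible stochastic matrix, $\bC_0$ any probability vector, and $g\ne0$ a real vector with $\pi g=0$. Take $f(n)=n$.

(a) If (\ref{AH}) holds for all large $n$, then $c\le256\,\|g\|_R^{-2}$.

(b) Suppose $\chi(R)g=0$ for a real polynomial $\chi$ all of whose complex roots are nonzero and have real part below $1/2$. Then (\ref{AH}) holds for all large $n$ with $c=c_\chi\|g\|_R^{-2}$, where $c_\chi>0$ depends only on $\chi$. If $\bC_0=\pi$, it holds for all $n\ge1$.
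\end{theorem}

{\bf Proof:} (a) We build an admissible function from the generating functions. Let $\theta=\sqrt c$. Integrating (\ref{AH}), and using $ES_n(g)=o(n)$, gives $Ee^{\pm\theta S_n(g)}\le e^{n/4+o(n)}$. So for $F=\pm\theta g$ the series $B_{\bC_0}(z)$ is finite when $z<e^{-1/4}$. Call the corresponding functions $w_z^\pm$. They increase with $z$. By (\ref{ode}), $w_z^\pm(x)$ is finite for all $z<e^{-1/4}$ if $\bC_0(x)>0$, and this property passes from $x$ to $y$ whenever $R(x,y)>0$. By irreducibility it holds for every color. Note that $e^{-1/4}>1/2$.

Put $U_z=(w_z^++w_z^-)/2\ge\cosh(\theta g)$. When we average the two equations (\ref{ode}), $F$ cancels:
\[ \int_0^zRU_s\,ds=\tfrac12(\log w_z^++\log w_z^-)\le\log U_z . \]
Let $\langle\cdot\rangle$ denote the average over $z\in[0,1/2]$ and let $\omega(z)=2-4z$. Then $\langle\omega\rangle=1$ and $\langle\log\omega\rangle=\log2-1$. The function $\bar U=\langle\omega U\rangle$ is at least $\cosh(\theta g)$. By Fubini's theorem and Jensen's inequality,
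\[ R\bar U=4\Big\langle\int_0^zRU_s\,ds\Big\rangle\le4\langle\log(\omega U)\rangle-4\langle\log\omega\rangle\le4\log\bar U+2 . \]
Now $V=(15+\bar U)/16$ satisfies $V\ge1$ and $\bar U\le16V$, so
\[ RV\le(17+4\log16+4\log V)/16\le2+\log V . \]
Finally $\theta|g|\le\cosh(\theta g)\le16V$, which gives $\|g\|_R\le16/\sqrt c$.

(b) In this part constants depend only on $\chi$. Take an admissible $V$ with $|g|\le KV$, where $K=2\|g\|_R$. The function $\ell(y)=2+\log y$ is concave and increasing, and $\ell(y)\le2\sqrt y$ for $y\ge1$. Jensen's inequality gives $\pi V\le\ell(\pi V)$ and, by induction, a bound by the $k$th iterate of $\ell$:
\begin{equation}\label{jensen}
\pi V\le4,\qquad R^kV\le\ell^{\circ k}(V).
\end{equation}

Fix $\alpha\in(0,1/2)$ larger than the real parts of the roots of $\chi$. After rescaling a Jordan basis, the companion matrix $J$ of $\chi$ satisfies $\|I+J/l\|\le1+\alpha/l+O(l^{-2})$ in the corresponding Euclidean norm. So Proposition \ref{mart} applies, with $\bar g$ a constant multiple of $\max_{i<\deg\chi}|R^ig|$.

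Since $\chi(0)\ne0$, each of these $R^ig$ equals $R^2q_i(R)g$ for a polynomial $q_i$ depending only on $\chi$. Also $|q_i(R)g|\lesssim KV$, because $RV\le2V$. Hence $\bar g\lesssim K\ell(\ell(V))$. It follows that $\bar g^2\lesssim K^2\ell(V)$, and then $R\bar g^2\lesssim K^2\ell(V)$ by Jensen's inequality. Therefore
\[ Q_m\lesssim K^2\big(\bC_0V+m+S_m(\log V)\big). \]

Apply Proposition \ref{gf} with $F=\frac12\log V$, $\bar w_z=eV$ and $z_0=1/(2e)$. Its hypothesis follows from $RV\le2+\log V$. We get
\[ Ee^{S_m(\log V)/2}\le z_0^{-m}B_{\bC_0}(z_0)\le(2e)^me^{\bC_0V/2}. \]
With $\kappa=\max_x\bC_0(x)/\pi(x)$ we have $\bC_0V\le4\kappa$. So (A1) gives $\|Q_m\|_p\lesssim K^2(m+p+\kappa)$ for all $m$ and $p$.

Suppose $n^{1-2\alpha}\ge\kappa$, which is no restriction if $\bC_0=\pi$. For $p\le n$, Proposition \ref{mart} gives
\[ \|S_n(g)-ES_n(g)\|_p^2\lesssim K^2p(n+n^{2\alpha}\kappa)\lesssim K^2pn . \]
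For $p>n$ the same bound follows from $S_n(g)^2\le nQ_n$. By (A1) this is the assertion. \hfill$\Box$

\medskip
{\bf Remark:} The root $0$ has to be excluded in (b). If all rows of $R$ equal $\pi=\bC_0$, the draws are independent and $1+|g|/\pi|g|$ is admissible. Thus $\|g\|_R\le\pi|g|$, which does not even control the variance.

\section{The size of the gain}

By Theorem \ref{best}, the best gain at large times for an eigenvector with $\lambda\in(-1,1/2)\setminus\{0\}$ has order $(\|\xi\|_\infty/\|\xi\|_R)^2$. We now find how large this ratio can be.

\begin{theorem}\label{gain}
Let $\lambda$ be real with $0<|\lambda|<1$. If $R$ is irreducible with $d$ colors and $R\xi=\lambda\xi$, then
\[ \|\xi\|_R\gtrsim|\lambda|^{\min\{d,\ \log^*(1/\pi_{\min})\}}\|\xi\|_\infty . \]
For every $d\ge3$ there is such a pair $R$, $\xi\ne0$ with $\log^*(1/\pi_{\min})=d+O(1)$ and $\|\xi\|_R\lesssim|\lambda|^d\|\xi\|_\infty$.
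\end{theorem}

{\bf Proof:} By scaling, suppose $|\xi|\le V$ with $V$ admissible. Let $k=\log^*(1/\pi_{\min})$. By (\ref{jensen}), $V\le4/\pi_{\min}\le5\tau_k$. Since $\ell(5\tau_{i+1})=2+\log5+\tau_i\le5\tau_i$, we get
\[ |\lambda|^k|\xi|=|R^k\xi|\le\ell^{\circ k}(5\tau_k)\le5 . \]

For the bound in terms of $d$, note that $|\xi|\le\ell(V)/|\lambda|$ and that $\ell(u)/u$ decreases for $u\ge1$. Fix a color $x$ and let $u=V(x)$. If $V(y)\ge u$, then $|\xi(y)|\le V(y)\ell(u)/(|\lambda|u)$. So these colors contribute at most $\ell(u)^2/(|\lambda|u)\le4/|\lambda|$ to $R|\xi|(x)$. Hence
\[ |\lambda||\xi(x)|\le\max_{y:V(y)<V(x)}|\xi(y)|+4/|\lambda|, \]
an empty maximum being $0$. Going through the at most $d$ values of $V$ in increasing order gives $\|\xi\|_\infty\lesssim|\lambda|^{-d}$.

For the example, let $k=d-2$ and take the colors $0',0,1,\ldots,k$. Put
\[ \xi(0')=-1,\quad\xi(i)=\lambda^{-i},\qquad V(0')=1,\quad V(i)=\tau_i . \]
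Then $|\xi|\le KV$ with $K=\sup_{i\ge0}|\lambda|^{-i}/\tau_i$, which is finite and depends only on $\lambda$. Let $\epsilon=(1-|\lambda|)/(3K\tau_k)$. Set $R(i,i-1)=1$ for $1\le i\le k$. For $x\in\{0,0'\}$ set $R(x,k)=\epsilon$, and let $R(x,0)$ and $R(x,0')$ be
\[ \tfrac12\big(1-\epsilon\pm(\lambda\xi(x)-\epsilon\lambda^{-k})\big), \]
with the plus sign for $R(x,0)$. These four entries are at least $(1-|\lambda|)/6$. The matrix is stochastic and irreducible, and $R\xi=\lambda\xi$.

We have $RV(i)=\log V(i)$ for $i\ge1$, and $RV\le1+\epsilon\tau_k\le2$ at $0$ and $0'$. So $\|\xi\|_R\le K$, while $\|\xi\|_\infty=|\lambda|^{-k}$. Finally $\pi(i)=\epsilon/(1+k\epsilon)$ for $i\ge1$ and $\pi(0),\pi(0')\gtrsim1$. So $\pi_{\min}\asymp1/\tau_k$. \hfill$\Box$

\medskip
{\bf Remark:} If all diagonal entries of $R$ are at least $\delta>0$, then admissibility gives $\delta V\le2\sqrt V$, and $\|g\|_R\ge\delta^2\|g\|_\infty/4$. For such urns, and for urns with a bounded number of colors, the constant of \cite{dasgupta} therefore has the right order when $\lambda<1/2$.

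\section{An urn on the cube and its Gaussian limit}

Fix a real $\lambda$ with $0<|\lambda|<1$. The \emph{cube urn} of dimension $L$ has colors $\{-1,1\}^L$, uniform $\bC_0=\pi$, and
\[ R(x,y)=\prod_{i=1}^L\frac{1+\lambda x_iy_i}2,\qquad\xi(x)=\frac{x_1+\cdots+x_L}{\sqrt L}. \]
By $L=\infty$ we mean the \emph{Gaussian urn}. Its colors are real numbers, its composition is a measure, and $\bC_0=N(0,1)$, $R(x,\cdot)=N(\lambda x,1-\lambda^2)$, $\xi(x)=x$. In all cases $R\xi=\lambda\xi$. We write $S_n=S_n(\xi)$ and
\[ \gamma=\max\{\lambda,\lambda^2/2\},\qquad\Lambda(x)=\sqrt x\,|\lambda|^{\log^*x}. \]

\begin{theorem}\label{cube}
For $1\le L\le\infty$ and even $p$ with $2\le p\le n$,
\[ \|S_n\|_p\asymp p\sqrt{D(n/p)}+\Lambda(\min\{p,L\})\,p\,(n/p)^\gamma . \]
\end{theorem}

The proof rests on two propositions about the tree. The first limits how many vertices can lie close below a sparse random set. Mark each vertex $v\ge1$ with probability $\epsilon\in(0,1]$, independently of the other vertices and of the tree. Let $h(v)$ be the distance from $v$ to the nearest marked vertex on its path to $0$, with $h(v)=\infty$ if there is none.

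\begin{proposition}\label{marks}
For $0<\rho<1$ and $1\le p\le n$, with a constant depending only on $\rho$,
\[ \Big\|\sum_{v=1}^n\rho^{h(v)}\Big\|_p\lesssim\rho^{\log^*(1/\epsilon)}\big(p(n/p)^\rho+\sqrt\epsilon\,n\big). \]
\end{proposition}

{\bf Proof:} The $h(v)$ are the draws of an urn with colors $\{0,1,\ldots,\infty\}$. In this proof $R$ denotes its matrix, given by $R(h,0)=\epsilon$ and $R(h,h+1)=1-\epsilon$. The urn starts from $R(\infty,\cdot)$. We construct a supersolution of (\ref{ode}).

Let $\psi$ be the convex function of (A4), which satisfies $\psi(s)\ge s$ and $\rho s\psi'(s)\ge e^{\psi(\rho s)}-1$. Define $\beta$ by $e^{\psi(\beta)}-1=\epsilon^{-1/2}$. By (A4), $\beta\gtrsim\rho^{-\log^*(1/\epsilon)}$. Put
\[ e^T=\frac{2n}p,\qquad\theta=\frac{(1-\rho)\beta}{2e(e^{\rho T}+\sqrt\epsilon\,e^T)},\qquad F(h)=\theta\rho^h . \]
For $0\le t\le T$ define
\[ y(t)=\tfrac12e^{-T}(e^t-e^{\rho t}),\qquad b(t)=\theta\exp\int_0^t\frac{\rho\,du}{1-y(u)}, \]
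\[ G_t(h)=\psi(\rho^hb(t))-\log(1-y(t)). \]
We have $0\le y\le1/2$ and $\int_0^Ty\le1/2$. Since $1/(1-y)\le1+2y$, it follows that $b(t)\le e\theta e^{\rho t}\le\beta$. By convexity of $e^\psi-1$ and the choice of $\theta$,
\[ \epsilon(e^{\psi(b(t))}-1)\le\sqrt\epsilon\,b(t)/\beta\le\tfrac12(1-\rho)e^{\rho t-T}=y'(t)-y(t). \]
Writing $s=\rho^hb(t)$, we obtain
\begin{align*}
(1-y)\big(Re^{G_t}(h)-1\big)&=(1-\epsilon)(e^{\psi(\rho s)}-1)+\epsilon(e^{\psi(b)}-1)+y\\
&\le\rho s\psi'(s)+y'=(1-y)\,\partial_tG_t(h).
\end{align*}
Also $G_0\ge F$. With $z=1-e^{-t}$, the function $\bar w_z=e^{t+G_t}$ therefore satisfies $\partial_z\log\bar w_z\ge R\bar w_z$, and Proposition \ref{gf} applies. As $S_m(F)$ is nondecreasing in $m$, at $z=1-e^{-T}$ we get
\[ z^ne^T\,Ee^{S_n(F)}\le w_z(\infty)\le\bar w_z(\infty)\le2e^T . \]
Here $z^n=(1-p/(2n))^n\ge e^{-p}$. So $\|S_n(F)\|_p\le3p$ by (A1). Dividing by $\theta$ finishes the proof. \hfill$\Box$

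\medskip
The second proposition places $p$ vertices within $\log^*p$ generations at a cost of only $e^{-O(p)}$. The closest earlier work here is that of Chen and Ma \cite{cm}, who study the probability that a random recursive tree is unusually short.

\begin{proposition}\label{layers}
Let $p\ge2$ and $1\le k\le\log^*p$ be integers. Put $m_i=\lceil p/(2^i\tau_i)\rceil$ and $M=m_0+\cdots+m_k$. Cut $\{1,\ldots,M\}$ into consecutive intervals $I_k,I_{k-1},\ldots,I_0$, in this order, with $|I_i|=m_i$. Let $\mathcal A$ be the event that for every $i<k$, all vertices of $I_i$ have their parents in $I_{i+1}$. Then $p\le M\le3p$ and $P(\mathcal A)\ge e^{-O(p)}$.
\end{proposition}

{\bf Proof:} We have $m_0=p$ and $M\le2p+k\le3p$. A vertex of $I_i$ chooses its parent in $I_{i+1}$ with probability at least $m_{i+1}/(3p)\ge(3\cdot2^{i+1}\tau_{i+1})^{-1}\ge e^{-O(\tau_i)}$. The choices are independent. Since $\tau_{k-1}<p$, we have $\sum_{i<k}m_i\tau_i\le2p+2\tau_{k-1}\le4p$. \hfill$\Box$

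\medskip
{\bf Proof of Theorem \ref{cube}:} Write $\xi_v=\xi(X_v)$, $\xi_0=0$ and $Z_v=\xi_v-\lambda\xi_{v^-}$. Given the tree and the earlier colors, $Z_v$ has mean $0$ and variance in $[1-\lambda^2,1]$. Its conditional moment generating function is at most $e^{\theta^2/2}$. For finite $L$ this is Hoeffding's lemma applied to each coordinate, and we also have $|Z_v|\le2\sqrt L$.

\emph{Reduction to $L\le p$.} We have $S_n=\sum_{v=1}^nW_vZ_v$, where $W_v$ is the sum of $\lambda^{\operatorname{dist}(u,v)}$ over the descendants $u\le n$ of $v$, including $v$. Let $H_n=\sum_vW_v^2$. Given the tree, $S_n$ has variance at least $(1-\lambda^2)H_n$ and moment generating function at most $e^{\theta^2H_n/2}$. So its conditional $L^p$ norm is $O(\sqrt{pH_n})$.

If $L=\infty$, then $S_n$ is conditionally Gaussian and this order is exact. If $p\le L<\infty$, then $S_n$ is conditionally a sum of $L$ i.i.d.\ terms, one for each coordinate. Form $p/2$ disjoint groups of at least $L/p$ terms each and apply (A2). This shows that the order is exact again. Thus for all $n\ge1$ and even $p$,
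\begin{equation}\label{reduce}
\|S_n\|_p\asymp\sqrt p\,\big\|\sqrt{H_n}\big\|_p\qquad\mbox{if }p\le L\le\infty .
\end{equation}
The right side does not depend on $L$, so we may always replace $L$ by $\min\{p,L\}$.

\emph{Upper bound.} Let $L\le p$. For $i\ge0$ with $2^i\le2\sqrt L$, mark the vertices with $|Z_v|>2^i$, and let $h_i$ be the corresponding distance. Given the tree and the earlier colors, a vertex is marked with probability at most $\epsilon_i=\min\{1,2e^{-4^i/2}\}$. So these marks are dominated by independent marks of probability $\epsilon_i$, and the bound of Proposition \ref{marks} applies to $h_i$. From $|Z_v|\le1+\sum_i2^i{\bf 1}\{|Z_v|>2^i\}$ and the recursion $\xi_v=\lambda\xi_{v^-}+Z_v$ we get
\[ |\xi_v|\lesssim1+\sum_i2^i|\lambda|^{h_i(v)} . \]
Fix $r\ge2$, put $\rho=|\lambda|^r$, and let $m\ge p$. By Minkowski's inequality, with constants that also depend on $r$,
\[ \Big\|\sum_{v\le m}|\xi_v|^r\Big\|_p^{1/r}\lesssim m^{1/r}+\sum_i2^i|\lambda|^{\log^*(1/\epsilon_i)}\big(p(m/p)^\rho+\sqrt{\epsilon_i}\,m\big)^{1/r}. \]
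The series $\sum_i2^i\epsilon_i^{1/(2r)}$ converges. By (A3), $\sum_i2^i|\lambda|^{\log^*(1/\epsilon_i)}\lesssim\sum_i\Lambda(4^i)\lesssim\Lambda(L)$. Hence
\begin{equation}\label{lr}
\Big\|\sum_{v\le m}|\xi_v|^r\Big\|_p\lesssim m+\Lambda(L)^r\,p\,(m/p)^{|\lambda|^r}.
\end{equation}
Now apply Proposition \ref{mart} with $\alpha=\lambda$ and $\bar g$ a multiple of $|\xi|$. We have $ES_n=0$, $\pi\xi^2=1$ and $R\xi^2\le1+\xi^2$. So (\ref{lr}) with $r=2$ gives
\begin{align*}
\|S_n\|_p^2&\lesssim p\sum_m(n/m)^{2\lambda}\big(m+\Lambda(L)^2p(m/p)^{\lambda^2}\big)\\
&\lesssim p^2D(n/p)+\Lambda(L)^2p^2(n/p)^{2\gamma}.
\end{align*}
The second geometric sum produces no logarithm, because $\lambda^2\ne2\lambda$.

\emph{Lower bound.} The claimed order changes by a bounded factor when $p$ does. Also $\|S_n\|_p$ increases with $p$, and $\|S_n\|_2^2\ge1-\lambda^2$. So we may assume that $n/p$ exceeds a large constant, and then that $L\le p$.

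Use Proposition \ref{layers} with $k=\max\{1,\log^*L\}$, so that $Lm_k\le2p$. Let $\mathcal B$ be the event that all vertices of $I_k$ have color $(1,\ldots,1)$, and that $\lambda^{k-i}Z_v\ge0$ for all $v\in I_i$ and $i<k$. All entries of $R$ and $\pi$ are at least $e^{-O(L)}$. Each $Z_v$ takes either sign with conditional probability $\gtrsim1$, since it has mean $0$, variance $\gtrsim1$ and bounded fourth moment. So $P(\mathcal A\cap\mathcal B)\ge e^{-O(p)}$. On this event $\xi_v/\lambda^{k-i}\ge\sqrt L$ for $v\in I_i$, by downward induction on $i$. In particular $|\xi_v|\gtrsim\Lambda(L)$ for all $p$ vertices of $I_0$.

Deleting the edges inside $\{0,\ldots,M\}$ splits the tree on $\{0,\ldots,n\}$ into trees with roots $0,\ldots,M$. Their sizes $(N_0,\ldots,N_M)$ form a uniform composition of $n+1$ into positive parts, independent of the tree and colors up to time $M$. With $N=\lfloor n/(4(M+1))\rfloor$, the probability that all sizes exceed $N$ is
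\[ \binom{n-(M+1)N}{M}\Big/\binom nM\ge\prod_{i<M}\frac{3n/4-i}{n-i}\ge2^{-M}, \]
as $M\le n/2$. In that case all sizes are at least $n/(16p)$.

Condition on the sizes and on the tree and colors up to time $M$. The pieces are then independent random recursive trees, and $S_n=Y_0+\cdots+Y_M$ with independent terms, where $Y_v$ is the sum of $\xi_u$ over the piece rooted at $v$. We claim that for $v\ge1$ and large $N_v$,
\begin{equation}\label{var}
\Var Y_v\gtrsim D(N_v)+\xi_v^2N_v^{2\gamma}.
\end{equation}
Granting this, we apply (A2) to $p/2$ of the vertices of $I_0$. On an event of probability $e^{-O(p)}$, the conditional $L^p$ norm of $S_n$ is then at least a constant times $p\sqrt{D(n/p)}+\Lambda(L)p(n/p)^\gamma$. This gives the lower bound.

It remains to prove (\ref{var}). The variable $Y_v-\xi_v$ is distributed as $S_{N_v-1}$ for the urn started from $R(X_v,\cdot)$. Under any mixture of rows of $R$, the variance of $\xi$ is at least $1-\lambda^2$. So (\ref{delta}) gives $\Var Y_v\gtrsim\sum_{j<N_v}(N_v/j)^{2\lambda}\gtrsim D(N_v)$.

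Next let $\Phi_j(z)$ be the sum of $z^{\operatorname{depth}(u)}$ over a random recursive tree with $j$ vertices. Conditioning on the shape of the piece gives $\Var Y_v\ge\xi_v^2\Var\Phi_{N_v}(\lambda)$. Adding one vertex at a time shows that, for $|z|<1$, we have $E\Phi_j(z)=\prod_{l<j}(1+z/l)\asymp j^z$ and $\Phi_j(z)/E\Phi_j(z)$ is a martingale. Since $\Phi_3(\lambda)$ is not constant, $\Var\Phi_j(\lambda)\gtrsim j^{2\lambda}$ for $j\ge3$. This settles the case $\lambda>0$. For $\lambda<0$ we use
\[ E\Phi_{j+1}(\lambda)^2=(1+2\lambda/j)E\Phi_j(\lambda)^2+\lambda^2E\Phi_j(\lambda^2)/j . \]
Iterating from $\lceil j/2\rceil$ to $j$ gives $E\Phi_j(\lambda)^2\gtrsim j^{\lambda^2}$ for large $j$, while $E\Phi_j(\lambda)\to0$. This proves (\ref{var}). \hfill$\Box$

\medskip
We can now find the largest gain in all three regimes of \cite{dasgupta}, and show that a symmetric matrix attains it.

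\begin{theorem}\label{extremal}
Let $\lambda$ be real with $0<|\lambda|<1$, and let $L\ge2$ be an integer. Suppose $R$ is irreducible with $\pi_{\min}\ge2^{-L}$, $R\xi=\lambda\xi$ and $\bC_0=\pi$. If (\ref{AH}) holds for $g=\xi$ and all $n\ge1$, then
\[ c\,\|\xi\|_\infty^2\lesssim|\lambda|^{-2\log^*L}\,\frac L{f(L)} . \]
The cube urn of dimension $L$ satisfies (\ref{AH}) for all $n\ge1$ with a gain of this order.
\end{theorem}

{\bf Proof:} For $\lambda<1/2$ the first claim follows from Theorems \ref{best}(a) and \ref{gain}, since $\log^*2^L\le1+\log^*L$. Let $\lambda\ge1/2$. We may assume that $\xi(x)=\|\xi\|_\infty$ for some color $x$. Use Proposition \ref{layers} with $p=L$ and $k=\log^*L$, so that $I_k=\{1\}$. The event $\mathcal A\cap\{X_1=x\}$ has probability at least $e^{-O(L)}$. Given this event, $S_M(\xi)$ has mean $\xi(x)\sum_im_i\lambda^{k-i}\ge L\lambda^k\|\xi\|_\infty$. Since $ES_M(\xi)=0$, (\ref{AH}) and (A1) yield
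\[ L\lambda^k\|\xi\|_\infty\lesssim\|S_M(\xi)\|_L\lesssim\sqrt{LD(L)/c}, \]
which is the claim.

For the cube, $\|\xi\|_\infty^2=L$. Put $\sigma(x)=|\lambda|^{\log^*x}\sqrt{f(x)}=\Lambda(x)\sqrt{x/D(x)}$. By (A1) it suffices to show that $\|S_n\|_p\lesssim\sigma(L)\sqrt{pD(n)}$ for all $n$ and even $p$. Fix $r=r(\lambda)\ge2$ such that $(y/x)^{2/r}\lesssim f(y)/f(x)$ for $1\le x\le y$. With $q=\min\{p,L\}$, we first check that
\begin{equation}\label{allp}
\|S_n\|_p\lesssim\sqrt{pD(n)}+\Lambda(q)\,p\sqrt{D(n)/D(p)} .
\end{equation}
For $p\le n$ this follows from Theorem \ref{cube}, since $pD(n/p)\le D(n)$ and $(n/p)^{2\gamma}\le D(n)/D(p)$. For $p>n$, replace $L$ by $q$ using (\ref{reduce}). Then H\"older's inequality and (\ref{lr}) with $m=p$ give
\[ \|S_n\|_p\lesssim\Lambda(q)\,n(p/n)^{1/r}\lesssim\Lambda(q)\,n\sqrt{f(p)/f(n)}, \]
which is the last term of (\ref{allp}).

Since $x/D(x)$ is nonincreasing, the right side of (\ref{allp}) is at most $(1+\sigma(q))\sqrt{pD(n)}$. By (A3) and the choice of $r$, $1+\sigma(q)\lesssim\sigma(L)$. \hfill$\Box$

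\begin{theorem}\label{gauss}
Consider the Gaussian urn with $0<|\lambda|<1$. For every $t>0$ and all $n\ge n_0(t,\lambda)$,
\[ -\log P(S_n>tn)\asymp\Big(t\,n^{1-\gamma}\,|\lambda|^{-\log^*n}\Big)^{2/(3-2\gamma)} . \]
The right side is $o(f(n))$, so (\ref{AH}) fails for every $c>0$.
\end{theorem}

{\bf Proof:} Call the right side $s_n$. Fix $\delta>0$ and take even integers $p\sim\delta s_n$. Then $p=o(n)$, so $p\sqrt{D(n/p)}=n/\sqrt{f(n/p)}=o(n)$. For large $n$ we have $\log n\le p\le n$, and hence $|\log^*p-\log^*n|\le1$. Theorem \ref{cube} then gives, for large $n$,
\[ \|S_n\|_p\asymp\|S_n\|_{2p}\asymp\delta^{3/2-\gamma}\,tn, \]
with constants independent of $\delta$ and $t$. For small $\delta=\delta(\lambda)$, Markov's inequality gives $P(|S_n|>tn)\le e^{-p}$. For large $\delta=\delta(\lambda)$ we have $\|S_n\|_p>2tn$, and the Paley-Zygmund inequality gives
\[ P(|S_n|>tn)\ge(1-2^{-p})^2\big(\|S_n\|_p/\|S_n\|_{2p}\big)^{2p}\ge e^{-O(p)} . \]
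As $S_n$ is symmetric, the estimate follows. Finally $(2-2\gamma)/(3-2\gamma)<\min\{1,2-2\lambda\}$, so $s_n=o(f(n))$. \hfill$\Box$

\section{Concluding remarks}

The reason for the small gain is visible in Proposition \ref{layers}. Once a rare color has been drawn, the urn can give it $n$ descendants at distance $\log^*n$, at a cost of only $e^{-O(n)}$. Over that distance an eigenvector shrinks on average by just the factor $|\lambda|^{\log^*n}$. For independent draws, by contrast, the rare color has to be paid for every time it occurs.

Two questions remain open here. For $\lambda\ge1/2$ we have found the largest gain over a class of urns, but not the best constant for each single urn. In Theorem \ref{gauss} we have found the order of the logarithm of the probability, but not its asymptotic value.

\section{Appendix}

{\bf (A1)} If $Ee^Y\le e^a$ with $a\ge0$, then $P(Y>a+u)\le e^{-u}$, and so $\|\max\{Y,0\}\|_p\le a+p$ for $p\ge1$. We also use the standard fact that the following are equivalent, up to absolute factors in $\sigma$: $P(|Y|>u)\le2e^{-u^2/\sigma^2}$ for all $u>0$, and $\|Y\|_p\le\sigma\sqrt p$ for all even $p$ (equivalently, for all $p\ge1$).

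\medskip
{\bf (A2)} If $Y_0,\ldots,Y_r$ are independent with finite moments of order $2r$, then
\[ \|Y_0+\cdots+Y_r\|_{2r}\ge\frac re\min_{1\le i\le r}\sqrt{\Var Y_i}. \]
To see this, take independent copies $Y_i'$. All terms in the expansion of $E(\sum_i(Y_i-Y_i'))^{2r}$ are nonnegative, and one of them equals $(2r)!\prod_{i=1}^r\Var Y_i$. Now use $(2r)!\ge(2r/e)^{2r}$ and the triangle inequality.

\medskip
{\bf (A3)} Since $\tau_k^2\le\tau_{k+1}$, we have $\log^*y\le1+\log^*x+\log^*(y/x)$ for $1\le x\le y$. Also $\log^*u=o(\log u)$. So for every $\delta>0$, with a constant depending on $\delta$ and $\lambda$,
\[ |\lambda|^{\log^*x}\lesssim(y/x)^\delta|\lambda|^{\log^*y},\qquad1\le x\le y . \]
In particular $\Lambda(x)\lesssim(x/y)^{1/4}\Lambda(y)$.

\medskip
{\bf (A4)} For $0<\rho<1$ define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
\[ \psi'(s)=\max\Big\{1+2s,\ \frac{e^{\psi(\rho s)}-1}{\rho s}\Big\}. \]
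The function $s+s^2$ solves this on some interval $[0,s_0]$, because the second entry is then $1+\frac32\rho s+O(s^2)$. The equation extends a solution from $[0,a]$ to $[0,a/\rho]$. The extension stays convex, since convexity on $[0,a]$ makes $(e^{\psi(u)}-1)/u$ nondecreasing there. So $\psi$ is convex and $C^1$, with $\psi(s)\ge s$ and $\rho s\psi'(s)\ge e^{\psi(\rho s)}-1$.

Moreover $\psi(s)\le s\psi'(s)\le Ae^{\psi(\rho s)}$ for some $A=A(\rho)$. As $Ae^{\tau/2}\le e^\tau/2$ for large $\tau$, induction gives $\psi(\rho^{-j})\le\tau_{j+j_0}/2$ for all $j\ge0$ and some $j_0=j_0(\rho)$.

Suppose $e^{\psi(\beta)}-1=\epsilon^{-1/2}$ with $0<\epsilon\le1$, and let $j\ge0$ be least with $\beta\le\rho^{-j}$. Then $1/\epsilon\le e^{2\psi(\beta)}\le\tau_{j+j_0+1}$, so $j\ge\log^*(1/\epsilon)-j_0-1$. If $j\ge1$ then $\beta>\rho^{1-j}$, and in any case $\psi(\beta)\ge\log2$. Hence $\beta\gtrsim\rho^{-j}\gtrsim\rho^{-\log^*(1/\epsilon)}$, with constants depending only on $\rho$.

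\end{document}
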